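\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ts}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\m}{\bm{m}}
\newcommand{\vv}{\bm{v}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\nn}{\bm{\nu}}

\title{Prediction Orders for Temporal Predictive Coding of Smooth Gradients in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much a memory of $s$ vectors can achieve in the predictive gradient coder of Edin, Chen, Kieffer, and Johansson. We consider smooth losses, $1/\gamma$ iterations with a small step size $\gamma$, a transmission threshold $\theta$, exact predictor coefficients, and bounded unbiased compressors with second-moment parameter $\alpha$. The original memory, a sliding window, has two limitations. First, when all residuals are sent, their worst-case size after a short transient is of order $\gamma^r$, where $r\le s$ is the largest integer with $\binom{s+r}{r}/\binom{s}{r}<\alpha/(\alpha-1)$. This is tight in high dimension, except for $s$ critical values of $\alpha$. Thus, \textit{with compression noise, the order grows only as $\sqrt{s}$}. Second, even without compression, the window can need order $\theta^{-1/(s-1)}$ residual transmissions when $s\ge2$ and $\gamma\le\theta^2$. We then change only the memory update and obtain order $s$ for every $\alpha$, with $O(\min\{1/\gamma,\theta^{-1/s}\})$ expected transmissions. \textit{This number is optimal up to a constant} among all memories whose span cannot gain a direction without a transmission.
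\end{abstract}

\section{Introduction}

In distributed learning, agents repeatedly send gradients to a parameter server (PS), and these messages often dominate the cost of training. Since successive gradients are similar, the PS can predict much of each message. Several methods compress the difference between the gradient and one stored vector \cite{diana,ef21}, or skip a message when the gradient has changed little \cite{lag,lbgm}.

Edin, Chen, Kieffer, and Johansson \cite{edin} use a longer memory. Each agent computes a least square (LS) prediction of its gradient from the last $s$ reconstructed gradients and sends the $s$ coefficients. It also sends a compressed prediction residual if the residual exceeds a threshold. In their quantization experiments, a longer memory makes these transmissions rarer, with diminishing returns. They leave open how the memory length should be combined with the compression budget.

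The convergence bound in \cite{edin} improves when the residual is small, but the only guarantee given for the residual is that it does not exceed the gradient. Much more could be expected. For smooth losses, extrapolation from $s$ exact past gradients has error $O(\gamma^s)$, where $\gamma$ is the step size. We call such an exponent the \textit{order} of the predictor. Order $s$ would suggest about $\theta^{-1/s}$ transmissions in $1/\gamma$ iterations with threshold $\theta$. However, the memory does not contain exact gradients. It contains compression noise and earlier predictions.

In this work, we show that each of these lowers the order, and that both losses can be avoided. Our results concern smooth losses, small $\gamma$, a horizon of $1/\gamma$ iterations, and bounded unbiased compressors.
\begin{itemize}
\item We determine the worst-case order $r^*(s,\alpha)$ of the coder in \cite{edin} when all residuals are sent, for all but $s$ values of the compressor parameter $\alpha$ (Theorem~\ref{thm:order}). On a quadratic problem of dimension $O(\log(1/\gamma))$, a threshold below a constant times $\gamma^{r^*}$ saves no transmission, with high probability.
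\item Without compression, we construct strongly convex problems on which this coder makes $\Theta(\theta^{-1/(s-1)})$ transmissions, for $s\ge2$, small $\theta$, and $\gamma\le\theta^2$ (Theorem~\ref{thm:stairs}).
\item We give a memory update that attains order $s$ and $O(\theta^{-1/s})$ expected transmissions for every $\alpha$, with the same storage and message format (Theorem~\ref{thm:track}). A matching lower bound holds for all memories that gain directions only through transmissions (Theorem~\ref{thm:lower}).
\end{itemize}

\subsubsection*{Notation}
Vectors are in bold, $\norm{\cdot}$ is the Euclidean norm, and logarithms are natural. The letters $c$ and $C$ denote small and large positive constants that may change between occurrences. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the parameters $s,K,\alpha,M$ defined below. In particular, they do not depend on $\gamma$, $\theta$, the iteration, or the dimension.

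\section{System Model}

There are $K$ agents that minimize $f=\sum_{k=1}^K f_k$ over $\R^d$. Agent $k$ and the PS share a memory of $s$ vectors, initially zero. Its span in iteration $t$ is $\TT_k\ts{t}$. The LS prediction $\widehat{\g}_k\ts{t}$ is the orthogonal projection of $\g_k\ts{t}=\nabla f_k(\x\ts{t})$ onto $\TT_k\ts{t}$, and the residual is $\e_k\ts{t}=\g_k\ts{t}-\widehat{\g}_k\ts{t}$. As in the analysis of \cite{edin}, the predictor coefficients reach the PS without distortion. Given a threshold $\theta\in[0,1/2]$ and a compressor $\QQ$, the PS computes
\begin{equation}\label{eq:system}
\widetilde{\g}_k\ts{t}=
\begin{cases}
\widehat{\g}_k\ts{t}, & \norm{\e_k\ts{t}}\le\theta,\\
\widehat{\g}_k\ts{t}+\QQ(\e_k\ts{t}), & \text{otherwise},
\end{cases}
\qquad
\x\ts{t+1}=\x\ts{t}-\gamma\sum_{k=1}^K\widetilde{\g}_k\ts{t}.
\end{equation}
The agent is \textit{silent} in the first case and \textit{transmits} in the second. We write $\dl_k\ts{t}=\g_k\ts{t}-\widetilde{\g}_k\ts{t}$ and $\dl\ts{t}=\sum_k\dl_k\ts{t}$.

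We run the iterations $t=0,\dots,T-1$ with $T=\lfloor1/\gamma\rfloor$, which corresponds to one unit of time for the gradient flow. The total number of residual transmissions is denoted by $N$.

\begin{assumption}[Smooth Losses]\label{as:smooth}
Each $f_k$ is $s+1$ times continuously differentiable. Its derivatives of orders $2,\dots,s+1$ have operator norm at most $M$, and $\norm{\nabla f_k(\x\ts{0})}\le M$.
\end{assumption}

\begin{assumption}[Bounded Unbiased Compressor]\label{as:comp}
Each call to $\QQ$ uses fresh randomness. For all $\vv$, we have $\E\QQ(\vv)=\vv$ and $\E\norm{\QQ(\vv)}^2\le\alpha\norm{\vv}^2$, and $\norm{\QQ(\vv)}\le M\norm{\vv}$ almost surely.
\end{assumption}

Assumption~\ref{as:smooth} holds for the regularized logistic regression used in \cite{edin}. Assumption~\ref{as:comp} adds an almost sure bound to the compressor model used there. Our upper bounds do not need convexity. All our examples have strongly convex local losses and satisfy both assumptions with $M$ depending only on $s$ and $\alpha$.

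\section{Memory Designs for Predictive Coding}

\subsection{Sliding Window and Its Noise Gain}

The memory of \cite{edin} is the \textit{sliding window} $\widetilde{\g}_k\ts{t-1},\dots,\widetilde{\g}_k\ts{t-s}$. For $t\ge s$, the predictor with coefficients $-b_1,\dots,-b_s$ leaves the residual
\begin{equation}\label{eq:split}
\sum_{i=0}^s b_i\g_k\ts{t-i}-\sum_{i=1}^s b_i\dl_k\ts{t-i},\qquad b_0=1.
\end{equation}
The first sum is small if the coefficients cancel polynomials, that is, if
\begin{equation}\label{eq:exact}
\sum_{i=0}^s b_i\pi(i)=0\quad\text{for every polynomial $\pi$ of degree less than $r$}.
\end{equation}
Equivalently, $\sum_i b_iz^{s-i}$ has a zero of multiplicity at least $r$ at $z=1$. This requirement has a price in the second sum.

\begin{lemma}[Noise Gain]\label{lem:gain}
For $0\le r\le s$, the minimum of $\sum_{i=1}^s b_i^2$ subject to $b_0=1$ and \eqref{eq:exact} is
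\[
V(s,r)=\binom{s+r}{r}\Big/\binom{s}{r}-1.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:gain}.
\end{proof}

The gain $V(s,r)$ increases with $r$, and $V(s,0)=0$. We define
\begin{equation}\label{eq:rstar}
r^*(s,\alpha)=\max\{r\in\{0,\dots,s\}:(\alpha-1)V(s,r)<1\}.
\end{equation}
We call $\alpha$ \textit{critical} if $(\alpha-1)V(s,r)=1$ for some $r\in\{1,\dots,s\}$.

\subsection{Tracking Memory}\label{sec:track}

Our alternative stores vectors $\m_{k,0},\dots,\m_{k,s-1}$ that estimate the gradient and its first $s-1$ differences in time. With $\m_{k,s}=\bm0$, both sides perform the update
\begin{equation}\label{eq:track}
\m_{k,j}\ts{t+1}=\m_{k,j}\ts{t}+\m_{k,j+1}\ts{t}
+\frac{\mu_k\ts{t}}{n^{j}}\binom{s}{j+1}\bigl(\widetilde{\g}_k\ts{t}-\m_{k,0}\ts{t}\bigr).
\end{equation}
The gain is $\mu_k\ts{t}=\eta:=1/(4s\alpha)$ if agent $k$ transmits and $\mu_k\ts{t}=1/n$ if it is silent. The LS prediction and \eqref{eq:system} are unchanged.

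The time scale $n$ follows a deterministic schedule. Let $\bar\theta=\max\{\theta,\gamma^s\}$, and let $n_0$ and $A$ be the constants chosen in Appendix~\ref{apx:track}, which depend only on $s$ and $\alpha$.
\begin{enumerate}
\item Phase $0$ uses $n=n_0$ and lasts $\lceil8n_0\log(1/\bar\theta)\rceil$ iterations.
\item Set $n_1=\max\{n_0,\bar\theta/\gamma\}$. If $n_1>n_0$, reset the vectors $\m_{k,j}$ with $j\ge1$ to zero at the end of phase $0$.
\item Phase $i\ge1$ uses $n=n_i$ and lasts $\lceil An_i\rceil$ iterations. Here, $n_{i+1}=\min\{2n_i,\bar n\}$ and $\bar n=\max\{n_0,\bar\theta^{1/s}/\gamma\}$.
\end{enumerate}
No knowledge of the losses and no additional messages are required.

\subsection{Comparison to State-of-the-Art Methods}

The closest learning methods are \cite{edin}, the projection onto the last transmitted gradient in \cite{lbgm}, and ProjFL \cite{projfl}, which projects onto an average of past reconstructed gradients. Their convergence theorems do not quantify the benefit of a longer memory.

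Several of our tools come from signal processing and control. High-order prediction of oversampled signals is classical \cite{tewksbury}, and so is the noise gain of polynomial predictors \cite{morrison}. We prove Lemma~\ref{lem:gain} only for completeness. For a fixed feedback filter, it is known that the noise gain must be smaller than the signal-to-noise ratio of the quantizer \cite{derpich}. Theorem~\ref{thm:order}(a) applies this principle. Filters of length about $r^2$ for order $r$ also appear in sigma-delta quantization \cite{gunturk}. The lower bound in Theorem~\ref{thm:order}(b) needs a different argument, since the coefficients are chosen anew after the gradient and the past noise have been observed, and the noise affects future gradients.

Storing scaled derivatives goes back to Nordsieck \cite{nordsieck}. The binomial gains in \eqref{eq:track} and the quadratic form in our analysis are those of fading-memory filters and high-gain observers \cite{morrison,gho}. We add the switching between two gains, which allows this quadratic form to count transmissions.

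\section{Analysis of the Prediction Order}

We first relate the gradients along the perturbed run to those of exact gradient descent. Let $\phi_{k,0}=\nabla f_k$ and
\[
\phi_{k,j+1}(\x)=\frac{\phi_{k,j}(\x-\gamma\nabla f(\x))-\phi_{k,j}(\x)}{\gamma},
\qquad
\y_{k,j}\ts{t}=\gamma^j\phi_{k,j}(\x\ts{t}).
\]
Thus, $\y_{k,j}\ts{t}$ is the $j$th forward difference of the local gradient along exact gradient descent started at $\x\ts{t}$.

\begin{lemma}[Gradient Differences]\label{lem:diff}
Under Assumptions~\ref{as:smooth} and~\ref{as:comp}, for any memory, $\gamma\le1$, and $t<T$, we have almost surely $\norm{\y_{k,j}\ts{t}}\le C\gamma^j$ for $j\le s$, and
\begin{equation}\label{eq:diff}
\y_{k,j}\ts{t+1}=\y_{k,j}\ts{t}+\y_{k,j+1}\ts{t}+O(\gamma^{j+1}\norm{\dl\ts{t}})\quad\text{for } j<s.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:diff}.
\end{proof}

\subsection{Sliding Window with Compression Noise}

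The lower bound uses the following problem and quantizer.

\begin{definition}[Test Quadratic]\label{def:quad}
Let $K=1$, and let $d$ be a multiple of $s+1$. Split the coordinates into equal blocks $l=0,\dots,s$. Let $f(\x)=\frac12\ip{\x}{H\x}$, where $H$ multiplies block $l$ by $\lambda_l=1+l/s$. Choose $\x\ts{0}$ so that every block of $\g\ts{0}$ has norm one.
\end{definition}

\begin{definition}[Dithered Quantizer]\label{def:dither}
Each element of $\vv$ is quantized uniformly with interval $\sqrt{12(\alpha-1)/d}\,\norm{\vv}$ and independent subtractive dither. The error of such a quantizer is uniform on one interval \cite{gray}, so
\[
\QQ(\vv)=\vv-\sqrt{\alpha-1}\,\norm{\vv}\,\bm\xi,
\]
where the elements of $\bm\xi$ are independent and uniform on $[-\sqrt{3/d},\sqrt{3/d}]$.
\end{definition}

\begin{theorem}[Order of the Sliding Window]\label{thm:order}
Let $r=r^*(s,\alpha)$ and $\gamma\le c$, and use the sliding window.

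(a) Under Assumptions~\ref{as:smooth} and~\ref{as:comp} and with $\theta=0$, for all $k$ and $t<T$,
\[
\E\norm{\e_k\ts{t}}^2\le C\bigl(\gamma^{2r}+\exp(-ct)\bigr).
\]

(b) Suppose that $\alpha$ is not critical. There is $\epsilon=\epsilon(s,\alpha)>0$ such that, on the test quadratic with the dithered quantizer and any $\theta<\epsilon\gamma^r$,
\[
\norm{\e\ts{t}}\ge\epsilon\gamma^{r}\ \text{ for all } t<T,\qquad\text{and hence}\qquad N=T,
\]
with probability at least $1-C\gamma^{-1}\exp(-cd)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:order}.
\end{proof}

\begin{remark}
With $u_j=(2j-1)/(2s+1)$, we have
\[
\log(1+V(s,r))=\sum_{j=1}^r\log\frac{1+u_j}{1-u_j}\ge\frac{r^2}{s+1/2},
\]
and the ratio of the two sides tends to one when $r/s\to0$. Consequently, for fixed $\alpha>1$,
\[
r^*(s,\alpha)\le\sqrt{\Bigl(s+\frac12\Bigr)\log\frac{\alpha}{\alpha-1}},
\]
with asymptotic equality as $s\to\infty$. Doubling a large order takes about four times as much memory.
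\end{remark}

\begin{remark}
The threshold scale in (b) is sharp. A run with $\theta>0$ agrees with the run with $\theta=0$ until a residual is first omitted. By (a) and Markov's inequality, this happens within $C\log(1/\gamma)$ iterations with probability at least $1-C\gamma^{2r}/\theta^2$.
\end{remark}

\subsection{Sliding Window without Compression Noise}

If $\QQ$ is the identity, then $r^*=s$. Nevertheless, one order can be lost when the agent is silent most of the time.

\begin{theorem}[Loss of One Order]\label{thm:stairs}
Let $s\ge2$, $0<\theta\le c$, and $\gamma\le\theta^2$, and let $\QQ$ be the identity. There is a problem with $K=2$, $d=s+1$, and $\frac14$-strongly convex local losses, satisfying Assumption~\ref{as:smooth} with $M=M(s)$, on which the sliding window gives
\[
c\,\theta^{-1/(s-1)}\le N\le C\,\theta^{-1/(s-1)}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:stairs}.
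\end{proof}

The mechanism is easiest to see for $s=2$. Just after a transmission, the window holds the current gradient and the preceding prediction. Their difference is essentially the residual, which is orthogonal to the old span. Each transmission therefore turns the memory plane by almost a right angle, whichever way the gradient is moving. The coder follows a smooth curve by a staircase, and needs order $1/\theta$ transmissions.

\subsection{Optimal Number of Transmissions}

The tracking memory removes both limitations.

\begin{theorem}[Order of the Tracking Memory]\label{thm:track}
Under Assumptions~\ref{as:smooth} and~\ref{as:comp} and for $\gamma\le c$, the memory of Section~\ref{sec:track} satisfies $\E\norm{\e_k\ts{t}}^2\le C\max\{\theta,\gamma^s\}^2$ for all $k$ and all iterations after phase $0$. Moreover,
\[
\E N\le C\min\{1/\gamma,\ \theta^{-1/s}\}.
\]
\end{theorem}
\begin{proof}
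See Appendix~\ref{apx:track}.
\end{proof}

We call a memory rule \textit{span-limited} if $\dim\TT_k\ts{t}\le s$ always, and $\TT_k\ts{t+1}\subseteq\TT_k\ts{t}$ whenever agent $k$ is silent. After a transmission, the new memory is arbitrary. This covers every update that forms linear combinations of the stored vectors and the reconstructed gradient, including the momentum-style memories discussed in \cite{edin}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\gamma,\theta\le c$. On the test quadratic with $d=s+1$, every span-limited rule and every compressor satisfying Assumption~\ref{as:comp} give
\[
\E N\ge c\min\{1/\gamma,\ \theta^{-1/s}\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:lower}.
\end{proof}

\section{Numerical Illustration}

Table~\ref{tab:memory} is computed from \eqref{eq:rstar} and Theorem~\ref{thm:track}. It involves no simulation.

\begin{table}[h]
\centering
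\begin{tabular}{|l|c|c|c|c|}\hline
\textbf{Memory} & $r=1$ & $r=2$ & $r=3$ & $r=4$\\\hline
Sliding window, $\alpha=1.1$ & 1 & 2 & 4 & 7\\\hline
Sliding window, $\alpha=2$ & 2 & 6 & 13 & 23\\\hline
Sliding window, $\alpha=5$ & 5 & 18 & 40 & 72\\\hline
Tracking memory, any $\alpha$ & 1 & 2 & 3 & 4\\\hline
\end{tabular}
\caption{Smallest memory length $s$ for which order $r$ is guaranteed by Theorem~\ref{thm:order}(a) or Theorem~\ref{thm:track}.}
\label{tab:memory}
\end{table}

For example, let $s=5$, $\alpha=2$, and $\theta=\gamma^2$. Since $V(5,1)=0.2$ and $V(5,2)=1.1$, the window has order one. For small $\gamma$ and $d\ge C\log(1/\gamma)$, it transmits in all $\lfloor1/\gamma\rfloor$ iterations of the example in Theorem~\ref{thm:order}(b), with high probability. With the same quantizer and threshold, the tracking memory makes $O(\gamma^{-2/5})$ transmissions in expectation.

\section{Conclusions}

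We have determined the optimal number of residual transmissions, up to constants, for span-limited predictive coding of smooth gradients over a fixed time horizon. The sliding window can miss this optimum by a polynomial factor, either because it amplifies compression noise or because it stores its own predictions. A linear update with two gains attains the optimum for every bounded unbiased compressor.

These results concern the coding of a gradient descent run with small steps. They do not count the bits for the coefficients, and they do not bound the communication needed by other optimization methods. The constants may grow quickly with $s$. It remains open what the order is at critical $\alpha$, what happens with biased compressors, and whether interacting agents can make the window lose more than the one order in Theorem~\ref{thm:stairs}.

\appendices

\section{Proof of Lemma~\ref{lem:gain} (Noise Gain)}\label{apx:gain}

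The case $r=0$ is trivial. For $r\ge1$, consider the polynomial of degree $2r-1$
\[
u(j)=\binom{j+r-1}{r-1}\binom{s-j}{r}\Big/\binom{s}{r}.
\]
It satisfies $u(0)=1$ and vanishes at the integers in $[1-r,-1]$ and in $[s-r+1,s]$. Define feasible coefficients by $\sum_i b_iz^i=(1-z)^r\sum_{j=0}^{s-r}u(j)z^j$. Because of these zeros, $b_i=v(i)$ for $1\le i\le s$, where
\[
v(i)=\sum_{l=0}^r(-1)^l\binom rl u(i-l)
\]
is a polynomial of degree less than $r$. For any feasible $b'$, applying \eqref{eq:exact} to $v$ gives $\sum_{i\ge1}b_i'b_i=-v(0)$. Hence, $b'-b$ is orthogonal to $b$, so $b$ is the minimizer. The minimum is
\[
-v(0)=-u(0)-(-1)^ru(-r)=-1+\binom{s+r}{r}\Big/\binom sr,
\]
where we used $\binom{-1}{r-1}=(-1)^{r-1}$.

\section{Proof of Lemma~\ref{lem:diff} (Gradient Differences)}\label{apx:diff}

Both $\widehat{\g}_k\ts{t}$ and $\e_k\ts{t}$ are orthogonal projections of $\g_k\ts{t}$. Therefore,
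\[
\norm{\widetilde{\g}_k\ts{t}}\le(1+M)\norm{\g_k\ts{t}}\le C(1+\norm{\x\ts{t}-\x\ts{0}}).
\]
Since $\gamma T\le1$, it follows that $\norm{\x\ts{t}-\x\ts{0}}\le(1+C\gamma)^T\le C$ for $t\le T$. Next,
\[
\phi_{k,j+1}(\x)=-\int_0^1D\phi_{k,j}(\x-u\gamma\nabla f(\x))\,\nabla f(\x)\,du.
\]
By induction on $j$, the map $\phi_{k,j}$ and its derivatives up to order $s-j$ are bounded on every ball around $\x\ts{0}$. The bound depends only on $s,K,M$ and the radius. This proves the first claim and shows that $\phi_{k,j}$ is Lipschitz on such balls for $j<s$. Equation \eqref{eq:diff} follows from $\x\ts{t+1}=\x\ts{t}-\gamma\nabla f(\x\ts{t})+\gamma\dl\ts{t}$.

\section{Proof of Theorem~\ref{thm:order} (Order of the Sliding Window)}\label{apx:order}

\subsection{Upper Bound}

Let $\sigma_t=\max_k(\E\norm{\e_k\ts{t}}^2)^{1/2}$. Lemma~\ref{lem:diff} gives $\sigma_t\le C$, which settles $r=0$. For $r\ge1$, let $b$ be the minimizer in Lemma~\ref{lem:gain}, and let $t\ge s$. Iterate \eqref{eq:diff} for $j<r$, treating $\y_{k,r}=O(\gamma^r)$ as an error. For $0\le i\le s$, this gives
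\[
\g_k\ts{t-s+i}=\sum_{j<r}\binom ij\y_{k,j}\ts{t-s}+O\Bigl(\gamma^r+\gamma\sum_{l=1}^s\norm{\dl\ts{t-l}}\Bigr).
\]
The main term is a polynomial in $i$ of degree less than $r$, so it cancels in \eqref{eq:split}.

Since $\theta=0$, the errors $\dl_k\ts{t}$ are martingale differences with $\E\norm{\dl_k\ts{t}}^2\le(\alpha-1)\sigma_t^2$. The second sum in \eqref{eq:split} thus has second moment at most $(\alpha-1)\sum_{i\ge1}b_i^2\sigma_{t-i}^2$. The LS residual is no larger in norm than \eqref{eq:split}. Hence,
\[
\sigma_t\le\Bigl(\sqrt{(\alpha-1)V(s,r)}+C\gamma\Bigr)\max_{1\le i\le s}\sigma_{t-i}+C\gamma^r.
\]
For small $\gamma$, the factor in parentheses is at most $1-c$. Induction over blocks of $s$ iterations proves (a).

\subsection{Lower Bound}

It suffices to treat $\theta=0$. Indeed, if all residuals of that run have norm at least $\epsilon\gamma^r$, then the run with $\theta<\epsilon\gamma^r$ and the same dither is identical. We fix $\epsilon<1/(2s)$ at the end of the proof. Except in the probability estimate, the constants below do not depend on $\epsilon$.

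\textit{Step 1: The noise vectors are almost orthogonal.} We have
\begin{equation}\label{eq:quad}
\g\ts{t+1}=(I-\gamma H)\g\ts{t}+\gamma H\dl\ts{t},
\end{equation}
with $\dl\ts{t}=\sqrt{\alpha-1}\,\norm{\e\ts{t}}\bm\xi\ts{t}$. Write $[\vv]_l$ for block $l$ of $\vv$. Consider the event that, for all $t<T$ and all $l$,
\[
(s+1)\norm{[\bm\xi\ts{t}]_l}^2\ge1-\epsilon,
\qquad
|\ip{[\bm\xi\ts{t}]_l}{[\vv]_l}|\le\epsilon\norm{[\bm\xi\ts{t}]_l}\norm{[\vv]_l}.
\]
Here, $\vv$ ranges over $\bm\xi\ts{t-1},\dots,\bm\xi\ts{t-s}$ and $\g\ts{t},\dots,\g\ts{t-s}$, omitting negative times. These vectors are independent of $\bm\xi\ts{t}$. By Hoeffding's inequality and a union bound, the event has probability at least $1-CT\exp(-cd)$. We work on this event.

Taking the component of \eqref{eq:quad} along $[\g\ts{t}]_l$ and using $\norm{\dl\ts{t}}\le C$ gives
\[
\norm{[\g\ts{t+1}]_l}\ge(1-2\gamma)\norm{[\g\ts{t}]_l}-C\gamma\epsilon.
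\]
For $\gamma\le1/4$ and small $\epsilon$, every block of every gradient therefore has norm at least $1/16-C\epsilon\ge1/20$.

\textit{Step 2: A bound for arbitrary coefficients.} Fix $t$ and put $m=\min\{s,t\}$. Let $-b_1,\dots,-b_m$ be the coefficients used in iteration $t$. Set $b_0=1$ and $b_i=0$ for $i>m$, and define
\[
p(z)=\sum_{i=0}^sb_iz^{s-i},\qquad a=\Bigl(\sum_{i=1}^sb_i^2\Bigr)^{1/2},\qquad z_l=1-\gamma\lambda_l.
\]
Expanding \eqref{eq:quad} from time $t-m$ gives
\[
[\e\ts{t}]_l=z_l^{m-s}p(z_l)[\g\ts{t-m}]_l-\sum_{j=1}^mb_{j,l}[\dl\ts{t-j}]_l,
\qquad
b_{j,l}=b_j-\gamma\lambda_l\sum_{i<j}b_iz_l^{j-i-1}.
\]
For each $l$, the vector $(b_{j,l})_{j=1}^m$ has norm at least $a-C\gamma(1+a)$. The $m+1$ vectors in the expansion have pairwise cosines at most $\epsilon$ in absolute value. The squared norm of their combination is thus at least $1-s\epsilon$ times the sum of the squared norms of its terms. Summing over $l$ and keeping either group of terms, we obtain
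\begin{align}
\norm{\e\ts{t}}^2&\ge c\sum_{l=0}^sp(z_l)^2,\label{eq:signal}\\
\norm{\e\ts{t}}^2&\ge(1-s\epsilon)(1-\epsilon)(\alpha-1)\bigl(a-C\gamma(1+a)\bigr)_+^2\min_{1\le j\le m}\norm{\e\ts{t-j}}^2,\label{eq:noise}
\end{align}
where \eqref{eq:noise} requires $t\ge1$.

\textit{Step 3: There is no first small residual.} Suppose that $t$ is the first iteration with $\norm{\e\ts{t}}<\epsilon\gamma^r$. By \eqref{eq:signal}, the polynomial $\lambda\mapsto p(1-\gamma\lambda)$ of degree $s$ is $O(\epsilon\gamma^r)$ at the $s+1$ fixed nodes $\lambda_l$. So are its coefficients $(-\gamma)^jp^{(j)}(1)/j!$. In particular,
\[
|p^{(j)}(1)|\le C\epsilon,\qquad j=0,\dots,r.
\]
If $r=s$, this contradicts $p^{(s)}=s!$ for small $\epsilon$.

If $r<s$, the equations $p^{(j)}(1)=0$, $j\le r$, form a fixed consistent linear system for $(b_1,\dots,b_s)$. It is \eqref{eq:exact} with $r+1$ in place of $r$. Our coefficients are within $C\epsilon$ of a solution, so Lemma~\ref{lem:gain} gives $a\ge\sqrt{V(s,r+1)}-C\epsilon>0$. In particular, $t\ge1$. Now \eqref{eq:noise} and the minimality of $t$ give
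\[
\norm{\e\ts{t}}^2\ge\bigl((\alpha-1)V(s,r+1)-C(\epsilon+\gamma)\bigr)\epsilon^2\gamma^{2r}.
\]
Since $\alpha$ is not critical, $(\alpha-1)V(s,r+1)>1$. For small $\epsilon$ and $\gamma$, this is a contradiction.

\section{Proof of Theorem~\ref{thm:stairs} (Loss of One Order)}\label{apx:stairs}

\textit{Step 1: The losses.} Write $\x=(z,\y)\in\R\times\R^s$. Let $\bm\varphi(z)=(1,z^2,\dots,z^s)$ and $\bm\Gamma(z)=(z,\bm\varphi(z))$. With a fixed smooth, compactly supported function $\chi$ that equals one on $[0,1]$, define
\[
\psi(z,\y)=\frac{z^2}{2}+\chi(z)\sum_{i=1}^s\varphi_i(z)\,\beta\sin(y_i/\beta)+\frac{L}{2}\norm{\y}^2.
\]
Its Hessian has diagonal blocks $1+O(\beta)$ and $LI+O(1/\beta)$, and off-diagonal blocks $O(1)$. Choose $\beta$ small and then $L$ large, depending only on $s$, so that $\psi$ is $\frac12$-strongly convex. Its derivatives of orders $2,\dots,s+1$ are bounded, and $\nabla\psi(z,\bm0)=\bm\Gamma(z)$ for $z\in[0,1]$.

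Let $f_1(z,\y)=\psi(z,\y)$, $f_2(z,\y)=\psi(z,-\y)$, and $\x\ts{0}=(1,\bm0)$. The coder commutes with reflections, so the two reconstructed gradients are mirror images. Consequently, the agents transmit together and $\x\ts{t}=(z_t,\bm0)$, where
\[
z_{t+1}=z_t-2\gamma(z_t+O(\theta)).
\]
For small $\theta$, the sequence $z_t$ decreases in steps between $c\gamma$ and $C\gamma$, stays positive, and ends below $1/2$. From now on, we consider agent $1$ and drop its index.

We perturb $\psi$ to exclude accidental rank losses, keeping $f_2$ as the reflection of $f_1$. For $t=0,1,\dots$ in turn, add a smooth function supported in a ball around $\x\ts{t}$ whose radius is less than half the lower bound on the steps. This moves $\g\ts{t}$ to any point sufficiently close to $\bm\Gamma(z_t)$, without changing earlier iterations. Choose this point so that:
\begin{itemize}
\item $\norm{\g\ts{t}-\bm\Gamma(z_t)}\le\gamma^{2s}$;
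\item its projection onto $\TT\ts{t}$ avoids every proper subspace of $\TT\ts{t}$ spanned by a subset of the stored vectors.
\end{itemize}
The second condition excludes only a null set. The added functions can be taken so small that their sum has all derivatives up to order $s+1$ bounded by $1/4$. The losses then have the stated properties, and the description of $z_t$ remains valid.

By the second condition, a silent iteration leaves the span $\TT$ unchanged. Also, after $s-1$ consecutive silent iterations, the newest $s-1$ vectors span a space of dimension $\min\{\dim\TT,s-1\}$.

\textit{Step 2: Gaps between transmissions.} The first transmission is at $t=0$. The values of $z_t$ at transmissions divide $[z_{T-1},1]$ into intervals, which we call gaps. During a gap, $\TT$ is constant and contains the last transmitted gradient. Thus, every gap except possibly the last has length at least $c\theta$, and contains at least $c\theta/\gamma>s$ iterations. By Step 1, each transmission raises $\dim\TT$ by one until it equals $s$, and $\TT$ is a hyperplane from then on.

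For a gap $I$, let $\nn$ be a unit vector orthogonal to $\TT$, and put $p(z)=\ip{\nn}{\bm\Gamma(z)}$. This polynomial has degree at most $s$, and its coefficient vector has norm one. The silence condition and the spacing $O(\gamma)$ of the points $z_t$ give $|p|\le C\theta$ on $I$. By the Markov inequality for polynomials,
\begin{equation}\label{eq:markov}
|p^{(j)}(z)|\le C\theta/|I|^j,\qquad z\in I,\quad 0\le j\le s.
\end{equation}
Since $\max_{j\le s}|p^{(j)}(z)|\ge c$, every gap satisfies $|I|\le C\theta^{1/s}$.

\textit{Step 3: A transmission turns the hyperplane by almost a right angle.} Consider a transmission at time $t$, other than the first $s$. Let $\nn,\nn_+$ be the unit normals before and after it, let $p,q$ be their polynomials, and put $\rho=\ip{\nn}{\nn_+}$. The new memory consists of $\g\ts{t}$ and the vectors
\[
\g\ts{t-j}-\ip{\nn}{\g\ts{t-j}}\nn,\qquad j=1,\dots,s-1.
\]
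Hence, $q(z_t)=O(\gamma^{2s})$, and $q-\rho p$ is $O(\gamma^{2s})$ at $z_{t-1},\dots,z_{t-s+1}$. For $j\le s-2$, its $j$th divided differences on these nodes are $O(\gamma^{2s-j})$. The mean value theorem for divided differences and the boundedness of the coefficients give $(q-\rho p)^{(j)}(z_t)=O(\gamma)$.

For $j=0$, this shows that $\rho p(z_t)=O(\gamma)$. Since the agent transmits, $|p(z_t)|\ge\theta/2$. Using $\gamma\le\theta^2$, we conclude that
\begin{equation}\label{eq:turn}
\rho=O(\theta),\qquad q^{(j)}(z_t)=O(\theta)\quad\text{for } j\le s-2.
\end{equation}
Taylor's formula now gives $|q(z_t-h)|\le C(\gamma^{2s}+\theta h+h^{s-1})$ for $0\le h\le1$. The next transmission therefore requires $h\ge c\theta^{1/(s-1)}$. This proves the upper bound on $N$.

\textit{Step 4: The hyperplane does not follow the curve.} Let $\vv_0(z),\dots,\vv_s(z)$ be obtained by the Gram--Schmidt process from $\bm\Gamma,\bm\Gamma',\dots,\bm\Gamma^{(s)}$, which are linearly independent for all $z$. The Frenet equations give
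\[
\vv_s'=-\kappa\vv_{s-1},\qquad \vv_{s-1}'=\kappa\vv_s-\widetilde\kappa\vv_{s-2},
\]
with $c\le\kappa\le C$ and $|\widetilde\kappa|\le C$ on $[0,1]$. Consider a gap $I$ other than the first $s$, with normal $\nn$. By \eqref{eq:turn}, for $j\le s-2$, the component $\ip{\nn}{\vv_j}$ is $O(\theta)$ at the start of the gap and $O(\theta+|I|)$ throughout it. The complex function
\[
\zeta(z)=\ip{\nn}{\vv_s(z)}+\mathrm{i}\ip{\nn}{\vv_{s-1}(z)}
\]
therefore satisfies
\[
\zeta'=\mathrm{i}\kappa\zeta+O(\theta+|I|),\qquad |\zeta|=1-O((\theta+|I|)^2).
\]
At the transmission that ends the gap, let $\zeta_+$ be the value for the new normal. By \eqref{eq:turn}, $\operatorname{Re}(\zeta_+\overline{\zeta})=O(\theta)$ and $|\zeta_+|=1-O(\theta^2)$. Thus, $\zeta_+=\pm\mathrm{i}\zeta+O(\theta+|I|^2)$, and $\zeta^4$ jumps by only $O(\theta+|I|^2)$.

Put $\Phi(z)=\int_0^z\kappa$. Since $\sum_I|I|^2\le C\theta^{1/s}$, the total variation of $\zeta^4\exp(-4\mathrm{i}\Phi)$ over these gaps, including the jumps, is $O(\theta^{1/s}+N\theta)$. For small $\theta$, these gaps cover $[1/2,3/4]$. Hence, for some real number $\omega$,
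\begin{equation}\label{eq:phase}
\zeta(z)^4=\exp\bigl(\mathrm{i}(4\Phi(z)+\omega)\bigr)+O(\theta^{1/s}+N\theta),\qquad z\in[1/2,3/4].
\end{equation}

Because $c\le\Phi'\le C$, there is a subinterval $J$ of length at least $c$ on which the exponential has distance at least $c$ from $1$. These constants do not depend on $\omega$. We may assume that $N\theta$ is smaller than any fixed constant, since otherwise $N\ge c/\theta\ge c\theta^{-1/(s-1)}$. Then \eqref{eq:phase} gives $|\zeta^4-1|\ge c$ on $J$. As $|\zeta|=1-O(\theta^{2/s})$, this implies $|\operatorname{Im}\zeta|\ge c$. Therefore,
\[
|p^{(s-1)}(z)|\ge\ip{\bm\Gamma^{(s-1)}(z)}{\vv_{s-1}(z)}\,|\operatorname{Im}\zeta(z)|-C\theta^{1/s}\ge c,\qquad z\in J.
\]
By \eqref{eq:markov}, every gap that meets $J$ has length at most $C\theta^{1/(s-1)}$. Covering $J$ takes at least $c\theta^{-1/(s-1)}$ gaps, which proves the lower bound.

\section{Proof of Theorem~\ref{thm:track} (Order of the Tracking Memory)}\label{apx:track}

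\textit{Step 1: A quadratic form.} For $\w=(\w_0,\dots,\w_{s-1})\in(\R^d)^s$, define
\[
P_{\w}(u)=\sum_{j<s}\w_j\frac{(-u)^j}{j!},\qquad
\ip{\w}{\w'}_*=\int_0^\infty\ip{P_{\w}(u)}{P_{\w'}(u)}\exp(-u)\,du.
\]
The norm $\norm{\cdot}_*$ is equivalent to the Euclidean norm, with constants depending only on $s$. Let $S\w=(\w_1,\dots,\w_{s-1},\bm0)$ and $B\vv=\bigl(\binom{s}{j+1}\vv\bigr)_{j=0}^{s-1}$. We have
\begin{equation}\label{eq:identities}
2\ip{\w}{S\w}_*=\norm{\w_0}^2-\norm{\w}_*^2,\qquad
\ip{B\vv}{\w}_*=\ip{\vv}{\w_0},\qquad
\norm{B\vv}_*^2=s\norm{\vv}^2.
\end{equation}
The first identity follows by integration by parts, since $P_{S\w}=-P_{\w}'$. For the second, recall that the Laguerre polynomials $L_i(u)=\sum_j\binom ij(-u)^j/j!$ are orthonormal for the weight $\exp(-u)$ and satisfy $L_i(0)=1$. Thus, $\sum_{i<s}L_i$ reproduces the value at zero of every polynomial of degree less than $s$, and $P_{B\vv}=\vv\sum_{i<s}L_i$. The third identity is a special case of the second.

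Choose $n_0=\max\{4s\alpha,4\norm{S}_*^2\}$, where $\norm{S}_*$ is the operator norm. For $n\ge n_0$ and $1/n\le\mu\le1/(4s)$, the identities \eqref{eq:identities} give
\begin{align}
\norm{\w+n^{-1}S\w-\mu B\w_0}_*^2
&\le\Bigl(1-\frac1n+\frac{2\norm{S}_*^2}{n^2}\Bigr)\norm{\w}_*^2+\Bigl(\frac1n-2\mu+2s\mu^2\Bigr)\norm{\w_0}^2\nonumber\\
&\le\Bigl(1-\frac1{2n}\Bigr)\norm{\w}_*^2-\frac\mu2\norm{\w_0}^2.\label{eq:contract}
\end{align}
Both gains in \eqref{eq:track} lie in this range. For $\gamma\le1/n_0$, the schedule also ensures $n\gamma\le1$ and $(n\gamma)^s\le C\bar\theta$.

\textit{Step 2: One iteration.} Keep $n$ fixed, omit the time index, and mark the next iteration by $+$. Define $\w_{k,j}=n^j(\m_{k,j}-\y_{k,j})$. Then $\widetilde{\g}_k-\m_{k,0}=-\w_{k,0}-\dl_k$. Since $\m_{k,0}\in\TT_k$, we also have $\norm{\e_k}\le\norm{\w_{k,0}}$. Subtracting \eqref{eq:diff} from \eqref{eq:track} gives
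\[
\w_k^+=\w_k+n^{-1}S\w_k-\mu_kB\w_{k,0}-\mu_kB\dl_k+O(\bar\theta/n+\gamma\norm{\dl}).
\]
The term $\bar\theta/n$ accounts for $n^{s-1}\y_{k,s}$.

If agent $k$ is silent, then $\mu_kB\dl_k=O(\theta/n)$ can be included in the remainder. If it transmits, then, conditionally on the past, $\eta B\dl_k$ has mean zero and
\[
\E\norm{\eta B\dl_k}_*^2\le\eta^2s(\alpha-1)\norm{\e_k}^2\le\frac\eta4\norm{\e_k}^2.
\]
Let $W=\sum_k\norm{\w_k}_*^2$, and let $D$ be the sum of $\norm{\e_k}^2$ over the transmitting agents. Note that $\E\norm{\dl}^2\le C(\theta^2+\E D)$. We separate the remainder using $\norm{\bm a+\bm b}_*^2\le(1+\frac1{4n})\norm{\bm a}_*^2+(1+4n)\norm{\bm b}_*^2$. Together with \eqref{eq:contract}, this yields
\[
\E W^+\le\Bigl(1-\frac1{4n}\Bigr)\E W-\frac\eta4\E D+\frac{C\bar\theta^2}{n}+Cn\gamma^2(\theta^2+\E D).
\]
Since $n\gamma^2\le\min\{\gamma,1/n\}$, for small $\gamma$ we obtain
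\begin{equation}\label{eq:drift}
\E W^+\le\Bigl(1-\frac1{4n}\Bigr)\E W-\frac\eta8\E D+\frac{C\bar\theta^2}{n}.
\end{equation}

\textit{Step 3: Summing over the phases.} Initially, $W\le C$ by Lemma~\ref{lem:diff}. By \eqref{eq:drift}, $\E W\le C\bar\theta^2$ at the end of phase $0$. If a reset occurs, then $\w_{k,0}$ is unchanged and $\norm{\w_{k,j}}\le C(n_1\gamma)^j\le C\bar\theta$ for $j\ge1$. Otherwise, $n_1=n_0$. In both cases, $\E W\le C\bar\theta^2$ at the start of phase $1$.

Each later change of $n$ multiplies $\w_{k,j}$ by a factor in $[1,2^j]$. It therefore multiplies $W$ by at most some $\Lambda=\Lambda(s)\ge1$. Choose $A=4\log(2\Lambda)$. If $W_i$ denotes the value at the start of phase $i\ge1$, then \eqref{eq:drift} gives
\[
\E W_{i+1}\le\tfrac12\E W_i+C\bar\theta^2.
\]
Thus, $\E W\le C\bar\theta^2$ at all times after phase $0$. This proves the residual bound.

If $\theta<\gamma^s$, the bound on $N$ follows from $N\le KT$. Otherwise, $\bar\theta=\theta$. Summing \eqref{eq:drift} over a phase $i\ge1$ shows that the expected sum of $D$ over that phase is at most $C\theta^2$. Every transmission contributes more than $\theta^2$ to this sum, so the phase has at most $C$ transmissions in expectation.

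Since $\bar n/n_1\le1/\theta$, there are $O(\log(1/\theta))$ phases with $n<\bar n$. There are at most $1+T/(A\bar n)=O(\theta^{-1/s})$ further phases. Phase $0$ has $O(\log(1/\theta))$ transmissions. Adding these contributions gives $\E N\le C\theta^{-1/s}$.

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{apx:lower}

The recursion \eqref{eq:quad} holds for every memory and compressor. It gives
\[
(I-\gamma H)^{-t}\g\ts{t}=\g\ts{0}+\gamma\sum_{\tau<t}(I-\gamma H)^{-\tau-1}H\dl\ts{\tau}.
\]
The silent iterations contribute $O(\theta)$ to the last term. The other iterations contribute a martingale with second moment at most $C\gamma^2T\le C\gamma$. By Doob's inequality, for small $\gamma$ and $\theta$, the following event has probability at least $1/2$: all elements of all $\g\ts{t}$, $t<T$, have absolute value at least $c$.

On this event, suppose that the iterations $t,\dots,t+sm$ are all silent, where $m\ge1$. Let $\nn$ be a unit vector orthogonal to $\TT\ts{t}$. Since the rule is span-limited, $|\ip{\nn}{\g\ts{t+j}}|\le\theta$ for $0\le j\le sm$. Moreover, $\g\ts{t+j}=(I-\gamma H)^j\g\ts{t}+O(\theta)$. With $u_l=(1-\gamma\lambda_l)^m$, we obtain
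\[
\Bigl|\sum_{l=0}^s\nu_l\,g_l\ts{t}\,u_l^{\,i}\Bigr|\le C\theta,\qquad i=0,\dots,s.
\]
The nodes $u_l$ lie in $[0,1]$ and are separated by at least $c\gamma m$, because $\gamma m\le1$. Choose $l$ with $|\nu_l|\ge(s+1)^{-1/2}$. Combining the $s+1$ sums with the bounded coefficients of $\prod_{l'\ne l}(u-u_{l'})$ eliminates all other indices and gives $(\gamma m)^s\le C\theta$.

Every run of silent iterations therefore has length at most $C(1+\theta^{1/s}/\gamma)$. Since iteration $0$ is a transmission, on the event above we have
\[
N\ge\frac{cT}{1+\theta^{1/s}/\gamma}\ge c\min\{1/\gamma,\ \theta^{-1/s}\}.
\]
Taking expectations completes the proof.

\end{document}
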